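# The Optimal Order of Iterations for Maximizing the Soft Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, how many calls to a base learner are needed to maximize the soft margin. Consider $N$ examples, a capping parameter $1\le\nu\le N/2$ and an accuracy $0<\delta\le1$, and put $k=\lceil 2/\delta^2\rceil$. For base hypotheses with range $[-1,1]$, the worst-case number of calls is
$$\Theta\Big(\min\Big\{k\ln\frac N\nu,\ \ln\binom{N+k}{k}\Big\}\Big).$$
The upper bound is attained by a deterministic polynomial-time algorithm, called BoseBoost. It keeps the constraints of SoftBoost and replaces the relative entropy by a Bose–Einstein entropy and a log-determinant penalty. For the hard margin and $\delta=N^{-1/2}$ it needs $O(N)$ iterations, whereas the standard bounds for both boosting and cutting plane methods are of order $N\ln N$. The lower bound holds for randomized algorithms, even if the base learner always returns a hypothesis of maximum edge. For accuracies below an absolute constant, the same results determine the first-order oracle complexity of Lipschitz convex minimization on the simplex in every dimension.

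## 1 Introduction

The generalization error of a weighted vote can be bounded in terms of its margins on the training examples [14]. This has led to boosting algorithms that maximize the smallest margin [12, 24] or, for noisy data, the soft margin [2, 22]. Each iteration of such an algorithm trains one base hypothesis, so the number of iterations is the basic measure of its cost.

Warmuth, Glocer and Rätsch [22] proved that SoftBoost reaches accuracy $\delta$ within $\lceil 2\ln(N/\nu)/\delta^2\rceil$ iterations. Later algorithms have simpler updates and bounds of the same order [9, 16, 23]. Cutting plane methods give a different bound, of order $N\ln(2/\delta)$ [11], which is better when $\delta$ is very small.

Neither bound is known to be optimal throughout. For the hard margin, Klein and Young [6] showed that $\Omega(\ln N/\delta^2)$ iterations are necessary when $\delta^{-2}$ is polynomially smaller than $\sqrt N$. Grønlund, Larsen and Mathiasen [4] determined the number of hypotheses that the *final vote* must contain. For $\delta^{-2}\le N$ it has order $\ln(2N\delta^2)/\delta^2$; see also [13]. Their algorithm first trains $\Theta(\ln N/\delta^2)$ hypotheses and then discards some of them by discrepancy minimization [18]. This leaves the question of whether the discarded hypotheses had to be trained at all.

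We show that they did not, and we find the optimal number of iterations for the soft margin as well. With $k=\lceil2/\delta^2\rceil$ and $\nu\le N/2$, it has the order of
$$\Psi(N,\nu,\delta)=\min\Big\{k\ln\frac N\nu,\ \ln\binom{N+k}{k}\Big\}.$$
This expression has three regimes.

| Range | Optimal order of iterations |
|---|---|
| $k\le\nu$ | $k\ln(N/\nu)$ |
| $\nu\le k\le N$ | $k\ln(2N/k)$ |
| $N\le k$ | $N\ln(2k/N)$ |

In the first regime SoftBoost is optimal. In the second, the accuracy takes over the role of the cap: the hard margin costs no more than the soft margin with $\nu$ of order $1/\delta^2$. The gain over the better of the two classical bounds is at most logarithmic in $N$, and it reaches order $\ln N$ at $\nu=1$, $\delta=N^{-1/2}$.

Our algorithm is closest to SoftBoost, whose feasible sets it uses unchanged. Its regularizer behaves like the relative entropy on weights below $1/k$ and is much flatter on larger weights. The flattening reduces the range of the regularizer, but Pinsker's inequality is lost. We compensate with a log-determinant penalty, which comes from the inscribed ellipsoid and volumetric cutting plane methods [20, 21]. Lee, Sidford and Wong [7] combine such a term with a Euclidean regularizer. In our setting the underlying metric varies with the distribution, and the penalty need not be convex. The main point of the analysis is that the flattened entropy still has enough curvature to make the sum convex.

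Section 2 fixes the notation. Section 3 shows that stagewise algorithms cannot improve on the order of the SoftBoost bound. Section 4 presents BoseBoost and its iteration bound. Section 5 proves the matching lower bound, and Section 6 concludes.

## 2 Preliminaries

We follow the notation of [22]. There are $N\ge2$ examples $(x_n,y_n)$ with $y_n\in\{\pm1\}$. A base hypothesis $h^m$ has range $[-1,1]$, and we identify it with the vector $\mathbf u^m$ given by $u^m_n=y_nh^m(x_n)$. Its *edge* under a distribution $\mathbf d$ is $\mathbf d\cdot\mathbf u^m$. For an integer $\nu$, the capped simplex is
$$\mathcal P_\nu=\Big\{\mathbf d:\ \textstyle\sum_nd_n=1,\ \ 0\le d_n\le1/\nu\Big\}.$$
The uniform distribution is $\mathbf d^0$. On $\mathcal P_\nu$, the relative entropy $\Delta(\mathbf d,\mathbf d^0)=\sum_nd_n\ln(Nd_n)$ is at most $\ln(N/\nu)$. For a nonnegative vector $\boldsymbol\alpha$ we write $|\boldsymbol\alpha|=\sum_m\alpha_m$.

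The *soft margin* of a convex combination $\sum_mw_m\mathbf u^m$ is the mean of its $\nu$ smallest entries. The case $\nu=1$ is the hard margin. By linear programming duality, the best soft margin over $t$ hypotheses is
$$\gamma_t^*=\max_{\mathbf w}\min_{\mathbf d\in\mathcal P_\nu}\sum_{m\le t}w_m\,\mathbf d\cdot\mathbf u^m=\min_{\mathbf d\in\mathcal P_\nu}\max_{m\le t}\mathbf d\cdot\mathbf u^m.\tag{1}$$

**Assumption on the weak learner.** The booster accesses the base class only through an oracle. Given $\mathbf d\in\mathcal P_\nu$, the oracle returns a vector $\mathbf u$ with edge at least $g$. The guarantee $g$ need not be known, and answers may depend on earlier calls. The booster *succeeds* if it outputs a convex combination of the received hypotheses with soft margin at least $g-\delta$. A *maximum edge oracle* returns a hypothesis of largest edge from a fixed class. For such an oracle, $g$ is the optimal soft margin of the class.

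## 3 Stagewise boosting

Call a booster *stagewise* if it chooses a coefficient $a_t\ge0$ for $\mathbf u^t$ before the next call and finally outputs $\sum_ta_t\mathbf u^t/\sum_ta_t$. AdaBoost [3], AdaBoost$^*$ [12] and SmoothBoost [15] have this form. An orthogonality argument in the style of Spencer's balancing games [17] shows that such algorithms cannot attain $\Psi$ in general.

**Theorem 1** *Let $\nu\le N/3$ and $\delta\le1/3$. For every deterministic stagewise booster there is an oracle with guarantee $0$ against which it needs $\Omega(\ln(N/\nu)/\delta^2)$ iterations.*

*Proof.* Let $L=\lfloor\log_3(N/\nu)\rfloor$, and let $b$ be the largest integer below $1/(6\delta^2)$. The oracle works in $L$ phases of $b$ iterations, starting with a set $I_1$ of $3^L\nu$ examples. If the booster stops early, we regard the remaining coefficients as zero.

In phase $l$, split $I_l$ into three equal groups. The hypotheses of this phase are constant on each group and vanish outside $I_l$, so we view them as vectors in $\mathbb R^3$. Let $\mathbf v$ be the sum of $a_t\mathbf u^t$ over the phase so far. The oracle returns a vector with maximum norm $1$ that is orthogonal to $\mathbf v$ and to $(1,1,1)$. It chooses the sign so that the edge is nonnegative.

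Let $A_l$ be the sum of the coefficients in the phase. At its end, $\|\mathbf v\|_2^2\ge\sum a_t^2\ge A_l^2/b$. The entries of $\mathbf v$ sum to zero, so one of them is at most $-\|\mathbf v\|_2/\sqrt6$. Let $I_{l+1}$ be the corresponding group. The $\nu$ examples in $I_{L+1}$ end with margin at most $-1/\sqrt{6b}<-\delta$. Hence $bL$ iterations do not suffice. $\square$

## 4 BoseBoost

Recall that $k=\lceil2/\delta^2\rceil$. The Bose–Einstein entropy of a distribution is
$$S(\mathbf d)=\sum_n\eta(kd_n),\qquad\eta(x)=(1+x)\ln(1+x)-x\ln x.$$
It is concave and is maximized at $\mathbf d^0$. At positive $\mathbf d$, its Hessian is $-D^{-1}$, where $D=D(\mathbf d)$ is the diagonal matrix with entries
$$D_n=d_n(d_n+1/k).$$

Let $\widehat\gamma_t$ be the smallest edge returned in the first $t$ calls. The slacks and the feasible set are
$$s^t_m(\mathbf d)=\widehat\gamma_t-\mathbf d\cdot\mathbf u^m,\qquad\mathcal C_t=\{\mathbf d\in\mathcal P_\nu:\ s^t_m(\mathbf d)\ge\delta\text{ for all }m\le t\}.$$
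As in SoftBoost, $\mathcal C_t\subseteq\mathcal C_{t-1}$. For $\boldsymbol\alpha\ge\mathbf 0$ put
$$B=D^{1/2}\Big(\sum_m\alpha_m\mathbf u^m\mathbf u^{m\top}\Big)D^{1/2},\qquad\Lambda(\mathbf d,\boldsymbol\alpha)=\ln\det(I+B).$$
On $\mathcal C_t$ we define the penalty and the objective by
$$V_t(\mathbf d)=\max_{\boldsymbol\alpha\ge\mathbf 0}\Big(\Lambda(\mathbf d,\boldsymbol\alpha)-\sum_{m\le t}\alpha_m\,s^t_m(\mathbf d)^2\Big),\qquad\Phi_t=V_t-10\,S,\tag{2}$$
with $V_0=0$.

The penalty has the following interpretation, which the proofs do not need. Surround a positive $\mathbf d$ by a Gaussian with covariance $D$, and shrink this Gaussian until the standard deviation of every edge is at most its slack. Then $V_t(\mathbf d)/2$ is the least relative entropy that such a shrinking costs.

---

**Algorithm 1** BoseBoost with accuracy $\delta$ and capping parameter $\nu$

1. **Input:** the examples, $\delta$ and $\nu$.
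2. **Initialize:** $\mathbf d^0$ uniform and $\widehat\gamma_0=1$.
3. **Do for** $t=1,2,\ldots$

   (a) Call the oracle on $\mathbf d^{t-1}$ to get $\mathbf u^t$. Set $\widehat\gamma_t=\min\{\widehat\gamma_{t-1},\mathbf d^{t-1}\cdot\mathbf u^t\}$.

   (b) **If** $\mathcal C_t$ is empty, **then** set $T=t$ and break.

   (c) Choose $\mathbf d^t\in\mathcal C_t$ with $\Phi_t(\mathbf d^t)\le\min_{\mathcal C_t}\Phi_t+\frac1{200}$.
4. **Output:** a combination of $\mathbf u^1,\ldots,\mathbf u^T$ that attains (1).

---

### 4.1 Iteration bounds for BoseBoost

**Theorem 2** *Let $1\le\nu\le N/2$ and $0<\delta\le1$. For any sequence of answers in $[-1,1]^N$, BoseBoost stops after $T\le1+4000\,\Psi(N,\nu,\delta)$ iterations. Its output has soft margin greater than $\widehat\gamma_T-\delta$, which is at least $g-\delta$ for an oracle with guarantee $g$.*

We prove that the penalty is small, that the objective is convex, and that every iteration raises the minimum of the objective by a constant. All three steps use the quantities
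$$\Sigma=D^{1/2}(I+B)^{-1}D^{1/2},\qquad\tau_n=\big[B(I+B)^{-1}\big]_{nn},\qquad\pi_m=\alpha_m\,\mathbf u^{m\top}\Sigma\,\mathbf u^m.$$
Differentiating the determinant and taking a trace give
$$D_n\frac{\partial\Lambda}{\partial D_n}=\tau_n,\qquad\frac{\partial\Lambda}{\partial\alpha_m}=\mathbf u^{m\top}\Sigma\,\mathbf u^m,\qquad\sum_m\pi_m=\sum_n\tau_n.$$
The matrix $B(I+B)^{-1}$ is dominated by both $I$ and $B$. Since $|u^m_n|\le1$, it follows that
$$0\le\tau_n\le\min\{1,\ |\boldsymbol\alpha|D_n\}.\tag{3}$$

**Lemma 3** *Let $\mathbf d\in\mathcal C_t$. The maximum in (2) is attained. For a maximizer $\boldsymbol\alpha$, put $\beta_m=\alpha_ms^t_m(\mathbf d)^2$. Then*
$$\pi_m=\beta_m,\qquad|\boldsymbol\alpha|\le k^2,\qquad|\boldsymbol\beta|\le2k,\qquad0\le V_t(\mathbf d)\le2\sum_n\ln(1+kd_n).$$

*Proof.* Hadamard's inequality gives $\Lambda\le\sum_n\ln(1+|\boldsymbol\alpha|D_n)$. The subtracted term in (2) is at least $\delta^2|\boldsymbol\alpha|$, so the maximum is attained. The first-order condition for each positive $\alpha_m$ reads $\pi_m=\beta_m$, and both sides vanish when $\alpha_m=0$.

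For $a,b\ge0$ we have $\min\{1,a+b\}\le\sqrt a+b$. Thus (3) gives $\tau_n\le d_n\sqrt{|\boldsymbol\alpha|}+d_n|\boldsymbol\alpha|/k$. Summing over $n$,
$$\frac2k|\boldsymbol\alpha|\le\delta^2|\boldsymbol\alpha|\le|\boldsymbol\beta|=\sum_n\tau_n\le\sqrt{|\boldsymbol\alpha|}+\frac{|\boldsymbol\alpha|}k.$$
Hence $|\boldsymbol\alpha|\le k^2$, and then $|\boldsymbol\beta|\le2k$. The upper bound on $V_t$ follows from $1+k^2D_n\le(1+kd_n)^2$. The lower bound follows by taking $\boldsymbol\alpha=\mathbf 0$. $\square$

These bounds do not depend on the number of hypotheses received. This is why a fixed multiple of $S$ suffices in the next lemma.

**Lemma 4** *Let $\mathbf d(\theta)=\mathbf d+\theta\mathbf e$, $\theta\in[0,1]$, be a segment of distributions. Let $\sigma_m(\theta)\ge\delta$ be affine functions on $[0,1]$, and let $\boldsymbol\beta\ge\mathbf 0$ satisfy $|\boldsymbol\beta|\le4k$. Put $\alpha_m(\theta)=\beta_m/\sigma_m(\theta)^2$ and*
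$$F(\theta)=\Lambda(\mathbf d(\theta),\boldsymbol\alpha(\theta))-|\boldsymbol\beta|-10\,S(\mathbf d(\theta)).$$
*Then $F$ is continuous and convex. For $0<\theta<1$,*
$$F''(\theta)\ge2\sum_n\frac{e_n^2}{D_n}+2\sum_m\pi_m\Big(\frac{\sigma_m'}{\sigma_m}\Big)^2,\tag{4}$$
*where coordinates that vanish on the whole segment are omitted.*

*Proof.* Omit those coordinates and all $m$ with $\beta_m=0$. The remaining $D_n$ and $\alpha_m$ are positive for $0<\theta<1$. Let $U$ be the matrix with columns $\mathbf u^m$. By the Cauchy–Binet formula,
$$e^\Lambda=\sum_{|P|=|Q|}\det(U_{P,Q})^2\prod_{n\in P}D_n\prod_{m\in Q}\alpha_m.$$
As a function of the variables $\ln D_n$ and $\ln\alpha_m$, the quantity $\Lambda$ is therefore the logarithm of a sum of exponentials of affine functions. It is convex in these variables, so the chain rule gives
$$\Lambda''\ge\sum_n\tau_n(\ln D_n)''+\sum_m\pi_m(\ln\alpha_m)''.$$
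Here $(\ln\alpha_m)''=2(\sigma'_m/\sigma_m)^2$ and $(\ln D_n)''\ge-2e_n^2/d_n(\theta)^2$.

We have $|\boldsymbol\alpha(\theta)|\le4k/\delta^2\le2k^2$. With $x=kd_n(\theta)$, inequality (3) yields
$$\frac{\tau_nD_n}{d_n(\theta)^2}\le\min\Big\{1+\frac1x,\ 2(1+x)^2\Big\}\le4.$$
For the last step, use the first term when $x\ge1/3$ and the second otherwise. Thus $\sum_n\tau_n(\ln D_n)''\ge-8\sum_ne_n^2/D_n$. The term $-10S$ contributes $10\sum_ne_n^2/D_n$, which proves (4). Continuity on $[0,1]$ is clear from the definition. $\square$

By Lemma 3, the maximum in (2) may be taken over $\alpha_m=\beta_m/s^t_m(\mathbf d)^2$ with $\boldsymbol\beta\ge\mathbf 0$ and $|\boldsymbol\beta|\le2k$. So $\Phi_t$ is continuous on $\mathcal C_t$, and by Lemma 4 it is convex. Write $\phi_t=\min_{\mathcal C_t}\Phi_t$.

**Lemma 5** *If $t\ge1$ and $\mathcal C_t$ is nonempty, then $\phi_t\ge\phi_{t-1}+\frac1{200}$.*

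*Proof.* Let $\mathbf d'$ minimize $\Phi_t$. Put $\mathbf e=\mathbf d'-\mathbf d^{t-1}$ and $\mathbf d(\theta)=\mathbf d^{t-1}+\theta\mathbf e$. This segment lies in $\mathcal C_{t-1}$. For $m<t$, let $\sigma_m(\theta)=s^{t-1}_m(\mathbf d(\theta))$. A bar denotes a value at $\theta=1/2$.

Take $\boldsymbol\beta$ from Lemma 3, applied to $V_{t-1}$ at the midpoint $\bar{\mathbf d}$, and form the function $F$ of Lemma 4. Then
$$F(0)\le\Phi_{t-1}(\mathbf d^{t-1})\le\phi_{t-1}+\tfrac1{200},\qquad F(\tfrac12)=\Phi_{t-1}(\bar{\mathbf d})\ge\phi_{t-1}.$$
This also holds for $t=1$, since $\mathbf d^0$ minimizes $\Phi_0$. Consequently,
$$2F(\tfrac12)-F(0)\ge\phi_{t-1}-\tfrac1{200}.\tag{5}$$
Moreover $F(1)\le\phi_t$, because $\delta\le s^t_m(\mathbf d')\le\sigma_m(1)$.

Omit the coordinates that vanish on the whole segment. For $0<\theta<1$,
$$\Sigma(\theta)^{-1}=D(\theta)^{-1}+\sum_{m<t}\frac{\beta_m}{\sigma_m(\theta)^2}\,\mathbf u^m\mathbf u^{m\top}.$$
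We measure the length $r$ of the step by $r^2=\mathbf e^\top\bar\Sigma^{-1}\mathbf e$.

Let $h=|2\theta-1|$. A nonnegative affine function on $[0,1]$ lies between $1-h$ and $1+h$ times its value at the midpoint. Each $D_n$ and each $\sigma_m^2$ is a product of two such functions. Hence
$$(1-h)^2\,\bar\Sigma\preceq\Sigma(\theta)\preceq(1+h)^2\,\bar\Sigma,\tag{6}$$
and this extends to the endpoints by continuity.

*Long steps.* Lemma 3 gives $\bar\pi_m=\beta_m$. By (6), $\pi_m(\theta)\ge\beta_m(1-h)^2/(1+h)^2$. Substituting this and $\sigma'_m=-\mathbf e\cdot\mathbf u^m$ into (4), we get
$$F''(\theta)\ge\frac{2(1-h)^2}{(1+h)^4}\,r^2.$$
Therefore
$$F(0)+F(1)-2F(\tfrac12)=\int_0^1\min\{\theta,1-\theta\}F''(\theta)\,d\theta\ge r^2\int_0^1\frac{(1-h)^3}{(1+h)^4}\,dh.$$
The last integral equals $\frac56-\ln2>\frac18$. Together with (5), this gives
$$\phi_t-\phi_{t-1}\ge\frac{r^2}8-\frac1{200}.\tag{7}$$

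*Short steps.* Let $s=s^t_t(\mathbf d')$ and $z(\theta)=\mathbf u^{t\top}\Sigma(\theta)\mathbf u^t/s^2$. Since $\widehat\gamma_t\le\mathbf d^{t-1}\cdot\mathbf u^t$, the Cauchy–Schwarz inequality gives
$$\delta\le s\le-\mathbf e\cdot\mathbf u^t\le r\sqrt{\mathbf u^{t\top}\bar\Sigma\,\mathbf u^t}.$$
Thus $\bar z\ge1/r^2$. Also $z(0)\le4\bar z$ by (6).

Now include $\mathbf u^t$ in Lemma 4, with $\beta_t=1$ and the constant function $\sigma_t=s$. This is allowed because $2k+1\le4k$. By the rank-one formula for determinants, the resulting convex function is
$$G(\theta)=F(\theta)+\ln(1+z(\theta))-1.$$
As before, (2) shows that $G(1)\le\phi_t$. Convexity gives $G(1)\ge2G(\frac12)-G(0)$, so by (5),
$$\phi_t-\phi_{t-1}\ge\ln\frac{(1+\bar z)^2}{1+4\bar z}-1-\frac1{200}\ge\ln\frac{1+r^{-2}}4-1-\frac1{200}.\tag{8}$$

If $r^2\ge1/12$, then (7) gives an increase of at least $\frac1{96}-\frac1{200}>\frac1{200}$. Otherwise (8) gives at least $\ln\frac{13}4-1-\frac1{200}>\frac1{200}$. $\square$

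*Proof of Theorem 2.* If $\mathcal C_T$ is empty, then $\gamma_T^*>\widehat\gamma_T-\delta$ by (1). It remains to bound every $t$ for which $\mathcal C_t$ contains a point $\mathbf d$. By Lemma 5,
$$\frac t{200}\le\phi_t-\phi_0\le V_t(\mathbf d)+10\big(S(\mathbf d^0)-S(\mathbf d)\big).\tag{9}$$

Since $\eta(x)\ge\ln(1+x)$, Lemma 3 gives $V_t(\mathbf d)\le2S(\mathbf d)$. The right side of (9) is therefore at most
$$10\,S(\mathbf d^0)=10\Big(k\ln\frac{N+k}k+N\ln\frac{N+k}N\Big)\le20\ln\binom{N+k}k,$$
where we used $\binom ab\ge(a/b)^b$ twice.

For the other bound, note that $\sum_n(1+kd_n)\ln(1+kd_n)$ is smallest at $\mathbf d^0$, by convexity. Hence $S(\mathbf d^0)-S(\mathbf d)\le k\,\Delta(\mathbf d,\mathbf d^0)$. Lemma 3 also gives $V_t(\mathbf d)\le2k$. So the right side of (9) is at most $2k+10k\ln(N/\nu)\le20k\ln(N/\nu)$. The two estimates show that $t\le4000\,\Psi$. $\square$

**Running time.** Suppose that $\delta$ and the hypothesis values are rational. Linear programming decides whether $\mathcal C_t$ is empty and finds its affine hull. By Lemma 3, evaluating $V_t$ means maximizing a concave function over $\{\boldsymbol\alpha\ge\mathbf 0:|\boldsymbol\alpha|\le k^2\}$. The objective $\Phi_t$ is convex and polynomially bounded, and step (c) asks only for constant additive accuracy. The ellipsoid method [5] therefore performs this step in polynomial time.

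To keep the description of $\mathcal C_t$ short, one can round each $\widehat\gamma_t$ down to a multiple of $\delta$. The iteration bound uses only that $\widehat\gamma_t$ is nonincreasing and at most $\mathbf d^{t-1}\cdot\mathbf u^t$, so it remains valid. The final accuracy becomes $2\delta$, which is corrected by halving $\delta$ at the start. The total time is then polynomial in $N$, $1/\delta$ and the bit length of the data.

## 5 Lower bounds

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $1\le\nu\le N/2$ and $0<\delta\le1$. Suppose a randomized booster makes at most $T$ calls and succeeds with probability at least $1/2$ against every maximum edge oracle for a finite class with range $[-1,1]$. Then $T\ge c\,\Psi(N,\nu,\delta)$.*

The proof finds a large cube in a linear image of $\mathcal P_\nu$ and hides a point in it. The first step uses the block argument for Rademacher sums [10]. The second adapts the nested box construction of Nemirovski and Yudin [11] and the string guessing analysis of Braun, Guzmán and Pokutta [1].

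We need one standard consequence of uniform convergence [19]. There is an absolute constant $C_0$ such that, for every distribution on $\{\pm1\}^q$, every $0<\epsilon<1$ and every $M\ge C_0q/\epsilon^2$, some list of $M$ sign vectors approximates the probabilities of all halfspaces within $\epsilon$.

Say that $\mathcal P_\nu$ *covers a $(q,R)$-cube* if there are $\mathbf a^1,\ldots,\mathbf a^q\in[-1,1]^N$ such that the image of $\mathcal P_\nu$ under $\mathbf d\mapsto(\mathbf d\cdot\mathbf a^i)_{i\le q}$ contains $[-R,R]^q$.

**Lemma 7** *There is an absolute constant $C\ge2$ such that the following holds. If $\nu\le N/2$ and $b,L$ are positive integers with $N\ge C^Lb$, then $\mathcal P_\nu$ covers a $(bL,R)$-cube with*
$$R=\frac1{2\sqrt b}\min\Big\{1,\frac N{C^L\nu}\Big\}.$$

*Proof.* Let $q=bL$. Split $\mathbf v\in\mathbb R^q$ into $L$ blocks $\mathbf v^l$ of length $b$, and let $\boldsymbol\xi$ be a uniform sign vector. The sum $X=\boldsymbol\xi^l\cdot\mathbf v^l$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X\ge\|\mathbf v^l\|_2/2]\ge3/32>1/11$. Since the blocks are independent,
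$$\Pr\Big[\boldsymbol\xi\cdot\mathbf v\ge\frac{\|\mathbf v\|_1}{2\sqrt b}\Big]\ge11^{-L}.$$

If $C$ is large enough, uniform convergence applies with $M=\lfloor N/2\rfloor$ and $\epsilon=11^{-L}/2$, and also $\epsilon M\ge N/C^L$. Let the rows of a matrix $A$ be the resulting $M$ vectors, their negatives, and a zero row if $N$ is odd.

For every $\mathbf v$, at least $M\ge\nu$ entries of $A\mathbf v$ are nonnegative. At least $N/C^L$ entries are at least $\|\mathbf v\|_1/(2\sqrt b)$. Averaging the $\nu$ largest entries gives
$$\max_{\mathbf d\in\mathcal P_\nu}\mathbf d\cdot A\mathbf v\ge R\|\mathbf v\|_1.$$
The two sides are the support functions of $A^\top\mathcal P_\nu$ and $[-R,R]^q$. So the first set contains the second. $\square$

**Lemma 8** *Suppose that $\mathcal P_\nu$ covers a $(q,R)$-cube, and that $J\ge1$ is an integer with $\delta<16^{-J}R/6$. Then a booster as in Theorem 6 has $T\ge qJ/4$.*

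*Proof.* Note that $R\le1$. Choose independent uniform signs $\xi_{ij}$ for $i\le q$ and $j\le J$. Define
$$r_j=4^{-j}R,\qquad\mathbf c^0=\mathbf 0,\qquad c^j_i=c^{j-1}_i+r_j\xi_{ij}.$$
Then $\|\mathbf c^l-\mathbf c^j\|_\infty\le r_j/3$ for $l\ge j\ge0$. The base class consists of the zero vector and the vectors
$$\mathbf u^{i,j,\pm}=4^{-j}\Big(\pm(\mathbf a^i-c^j_i\mathbf 1)-\frac{r_j}2\mathbf 1\Big)\in[-1,1]^N.$$
We call $j$ the *level*. The oracle breaks ties by smallest $j$, then by smallest $i$, then by sign.

For a distribution $\mathbf d$, put $z_i=\mathbf d\cdot\mathbf a^i$. The largest edge at level $j$ is
$$E_j(\mathbf z)=4^{-j}\big(\|\mathbf z-\mathbf c^j\|_\infty-r_j/2\big).$$
Some $\mathbf d^*\in\mathcal P_\nu$ has $\mathbf z=\mathbf c^J$. There, $E_j\le-16^{-j}R/6<-\delta$ for all $j$. Thus the optimal soft margin is $0$, and a booster can succeed only if it receives the zero vector.

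We simulate the oracle by exposing the signs gradually. Given a query with image $\mathbf z$, let $j$ be the first level that has unexposed signs. Expose them in decreasing order of $|z_i-c^{j-1}_i|$, breaking ties by smallest $i$. Call $\xi_{ij}$ a *miss* if it is opposite to the sign of $z_i-c_i^{j-1}$, counting zero as positive. Stop at the first miss. If a level is exhausted without a miss, continue with the next level.

Suppose that a miss occurs at $(i,j)$. We check that the exposed signs determine the answer.

- We have $|z_i-c^j_i|=|z_i-c^{j-1}_i|+r_j$. Hence $Y=\|\mathbf z-\mathbf c^j\|_\infty\ge r_j$ and $E_j\ge4^{-j}Y/2>0$. The zero vector is not returned.
- If $\xi_{i'j}$ is unexposed, then $|z_{i'}-c^j_{i'}|\le|z_{i'}-c^{j-1}_{i'}|+r_j\le|z_i-c^j_i|$. Equality throughout requires $i'>i$. So neither of the vectors $\mathbf u^{i',j,\pm}$ is returned.
- For $l>j$ we have $E_l\le4^{-j-1}(Y+r_j/3)\le4^{-j}Y/3<E_j$. No hypothesis of a deeper level is returned.

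If no miss occurs, then all signs have been exposed. So the simulation is valid, and success requires that all $qJ$ signs be exposed. Each new sign is a miss with probability $1/2$, given the past. One call therefore exposes at most two signs in expectation. By Markov's inequality, the success probability, averaged over the random class, is at most $2T/(qJ)$. $\square$

*Proof of Theorem 6.* Let $\delta_0=1/(100C)$, and suppose first that $\delta\le\delta_0$. Put $b_0=\lfloor(\delta_0/\delta)^2\rfloor$. Then $1\le b_0\le k$ and $b_0=\Omega(k)$. In both cases below we obtain a cube with $R=1/(C\sqrt b)$ for some $b\le b_0$. This gives $R\ge100\delta$, so $J=1$ is admissible in Lemma 8.

*Case $N\ge Cb_0$.* Take $b=b_0$, $J=1$ and
$$L=\max\Big\{1,\Big\lfloor\log_C\frac N{\max\{b,\nu\}}\Big\rfloor\Big\}.$$
Then $N\ge C^Lb$, and either $L=1$ or $N\ge C^L\nu$. In both situations $N/(C^L\nu)\ge2/C$, so Lemma 7 gives the stated radius. Lemma 8 yields
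$$T=\Omega\Big(k\ln\frac N{\max\{b,\nu\}}\Big).$$
This is $\Omega(\Psi)$, because $\ln\binom{N+k}k\le k\ln(e+eN/k)=O(k\ln(N/b))$.

*Case $N<Cb_0$.* Take $q=b=\max\{1,\lfloor N/C\rfloor\}$. If $N\ge C$, Lemma 7 with $L=1$ supplies the cube. Otherwise $q=1$, and a vector with $\lfloor N/2\rfloor$ entries $+1$ and the rest $-1$ supplies it. Let $J$ be the largest admissible integer. Then $J\ge1$ and $16^{J+1}\ge R/(6\delta)=\Omega(\sqrt{k/N})$. Hence
$$T=\Omega\big(N\ln(e+ek/N)\big).$$
This is $\Omega(\Psi)$, because $\ln\binom{N+k}N\le N\ln(e+ek/N)$.

Finally, suppose that $\delta>\delta_0$, so that $\Psi=O(\ln(N/\nu))$. Let $L=\lfloor\log_8(N/\nu)\rfloor$. It suffices to show that $T>L$, which is trivial for $L=0$. Otherwise, use $3L$ hypotheses. Assign to each example a set of $L$ of them, so that each of the $\binom{3L}L\le8^L$ sets is assigned to at least $\nu$ examples. An entry is $-1$ if the hypothesis belongs to the example's set, and $+1$ otherwise. The uniform combination has margin $1/3$ on every example. Any combination of at most $L$ hypotheses has soft margin $-1$. $\square$

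The two theorems carry over to general convex functions.

**Corollary 9** *Let $f$ be convex on the simplex $\mathcal P_1$. Suppose it is accessed through an oracle that returns its value and a subgradient in $[-1,1]^N$. For $\delta\le\delta_0$, the worst-case number of calls needed to query a $\delta$-optimal point is $\Theta\big(\ln\binom{N+k}k\big)$. This holds both for deterministic algorithms and for randomized algorithms with success probability $1/2$.*

*Proof.* Since $\binom{N+k}k\le(N+1)^k$, the stated quantity is $\Theta(\Psi(N,1,\delta))$. Dividing $\delta$ by a constant changes it by at most a constant factor.

For the upper bound, run BoseBoost with $\nu=1$ and accuracy $\delta/4$. Given a subgradient $\mathbf v$ at $\mathbf d$, supply the vector
$$\mathbf u=\tfrac14\big(\mathbf v+(f(\mathbf d)-f(\mathbf d^0)-\mathbf v\cdot\mathbf d)\mathbf 1\big).$$
It lies in $[-1,1]^N$ because $|f(\mathbf d)-f(\mathbf d^0)|\le2$. Its edge at any $\mathbf d'$ is at most $(f(\mathbf d')-f(\mathbf d^0))/4$, with equality at $\mathbf d$. The inequality $\gamma^*_T>\widehat\gamma_T-\delta/4$ therefore shows that the best query is $\delta$-optimal.

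For the lower bound, let $f(\mathbf d)=\max_jE_j(\mathbf z)$ as in Lemma 8, with the maximizing hypothesis as the subgradient. The minimum of $f$ is below $-\delta$, while every query with a miss has $f>0$. So the proofs of Lemma 8 and Theorem 6 apply without change. $\square$

## 6 Conclusion

For $\nu\le N/2$ and base hypotheses with range $[-1,1]$, the optimal number of iterations is $\Theta(\Psi(N,\nu,\delta))$. The relative entropy bound of SoftBoost is one of the two terms in $\Psi$. The other is essentially the logarithm of the number of multisets of $1/\delta^2$ examples. A single convex objective attains both terms, and Theorem 1 shows that deterministic stagewise algorithms cannot.

Our results have three limitations. The constant in Theorem 2 is far larger than that of SoftBoost, and we make no claim about practical speed. We improve on the known bound for SoftBoost, but we do not prove that SoftBoost itself needs order $N\ln N$ iterations at $\delta=N^{-1/2}$. Lastly, while the upper bound covers binary hypotheses, the lower bound for small $\delta$ uses real-valued ones. Binary hypotheses must behave differently as $\delta\to0$, since there are only $2^N$ of them on the sample, and we do not locate that transition.

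## References

[1] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7), 2017.

[2] A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46, 2002.

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

[4] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *Proc. ICML*, 2019. arXiv:1901.10789.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

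[7] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *Proc. FOCS*, 2015.

[9] R. Mitsuboshi, K. Hatano, and E. Takimoto. Boosting as Frank–Wolfe. arXiv:2209.10831, 2022.

[10] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109(2), 1990.

[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6, 2005.

[13] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[14] R. E. Schapire, Y. Freund, P. L. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5), 1998.

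[15] R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4, 2003.

[16] S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. *Machine Learning*, 80, 2010.

[17] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23(1), 1977.

[18] J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289(2), 1985.

[19] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *The Annals of Probability*, 22(1), 1994.

[20] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

[21] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[22] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *Advances in Neural Information Processing Systems 20*, 2007.

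[23] M. K. Warmuth, K. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. In *Proc. ALT*, 2008.

[24] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *Proc. ICML*, 2006.
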